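\documentclass[english]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wm}{w_{\max}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Ein}{Ein}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[A Sign Law for Pair-Based STDP]{A Sign Law for the Competition of Exchangeable Synapses under Pair-Based STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study additive pair-based spike-timing dependent plasticity (STDP), in the limit of slow learning, for a stochastic neuron with any number of excitatory and inhibitory Poisson inputs. The activation function is monotone and may be nonlinear, the potential may be reset, and inputs may fire together.

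We prove a sign law. At every configuration of weights, the drift widens the gap between two exchangeable synapses if they are excitatory and Hebbian, or inhibitory and anti-Hebbian, and narrows it in the two other cases. The law holds for twelve of the sixteen pairing schemes of Robert and Vignoud, including the all-to-all and nearest neighbor symmetric schemes, and under an explicit condition for the reduced scheme. It can fail for another scheme.

When all synapses are exchangeable and have no upper bound, the law governs the bounded trajectories. If gaps widen, a strictly largest initial weight eliminates all the others in finite time. If they narrow, the weights equalize. For the linear neuron with the reduced scheme and equal STDP time constants, we establish the phase diagram, previously known from simulations of one synapse. Without external input, in an explicit Hebbian range, the initial leader alone survives, with a finite weight, although the rate-based mean-field drift predicts that all synapses vanish.
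\end{abstract}

\maketitle

\section{Introduction}

A neuron has many synapses, and what it learns depends on how their weights evolve relative to each other. Under spike-timing dependent plasticity (STDP), each weight is updated from the spike times on the two sides of its own synapse. Synapses interact only through the output spikes that they jointly cause. They may \emph{compete}, so that small differences grow and the neuron becomes selective, or they may \emph{equalize}.

A pair-based rule has two ingredients. The first is its polarity:
\begin{itemize}
\item a \emph{Hebbian} rule potentiates pre-post pairs of spikes and depresses post-pre pairs;
\item an \emph{anti-Hebbian} rule does the reverse.
\end{itemize}
The second is its \emph{pairing scheme}, which says which pairs count~\cite{MDG}.

Robert and Vignoud~\cite{RV} analyzed both ingredients for one synapse, using the averaging principles of~\cite{RVavg,RVscal}. They found that the scheme changes the long-time behavior, and that the roles of the two polarities are exchanged at an inhibitory synapse. For the reduced nearest neighbor scheme, their simulations showed stable Hebbian fixed points in a narrow range of parameters. They argued that mean-field models, with many weak inputs, miss such effects. This leaves open whether a neuron with many inputs ever reaches the regime of one strong synapse.

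Competition between statistically identical inputs under additive Hebbian STDP is well known from simulations~\cite{SMA}. For all-to-all pairing it has been analyzed with linear neurons and with Fokker--Planck approximations~\cite{KGH,RLS,GARS}. The recent work~\cite{FM} treats general plasticity curves after linearizing the activation function. Equalization by anti-Hebbian rules is described in~\cite{RA}, and the negative feedback of Hebbian rules on inhibition in~\cite{LS}. Nearest neighbor schemes have been studied with approximations of the output spike train~\cite{ID,BMG,BA}, and Appleby and Elliott~\cite{AE} obtained stable competition from multispike interactions in a different model. The closest rigorous selection theorem that we know is due to Dexheimer, Gaudlitz and Schmidt-Hieber~\cite{DGS}. It allows unequal rates and a fixed learning rate, but it concerns a multiplicative rule in which the spiking mechanism is replaced by a prescribed triggering probability.

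The signs found below are thus those that the linear theory suggests. Here we show that they are exact for nonlinear neurons and for weights of any size, for twelve schemes and, under an explicit condition, for the reduced scheme (Theorem~\ref{th:sign}). This gives global results on the averaged dynamics (Theorems~\ref{th:pop} and~\ref{th:red}). In particular, for one competing population with a strict leader and no upper bound, every bounded trajectory becomes a trajectory of the one-synapse model after a finite time. We then establish the phase diagram of the reduced scheme, for the linear neuron with equal time constants and any number of exchangeable synapses (Theorem~\ref{th:pnr}).

The difficulty with nearest neighbor schemes is that a pair counts only if its input is silent in between. A strong synapse gains more from its own spike, but it also loses more from its own silence. Our main step is a set of identities that express the drift through the silence alone. A coupling then compares two synapses.

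\section{Theoretical analysis}

\subsection{A spiking neuron with many Poisson inputs}

There are $n$ synapses. Synapse $i$ has a weight $w_i\ge0$ and a type, $\chi_i=1$ (excitatory) or $\chi_i=-1$ (inhibitory). Each nonempty set $A\subset\{1,\dots,n\}$ fires together at the points of a Poisson process on $\R$ with rate $\lambda_A\ge 0$. These points are called \emph{events}. The processes are independent, and $\lambda_{\{i\}}>0$ for all $i$. The spike train $\cN_i$ of input $i$ is then Poisson with rate $\lambda_i=\sum_{A\ni i}\lambda_A$. The inputs are \emph{independent} if only singletons have positive rates.

Let $\cP$ be an independent Poisson process on $\R_+\times\R$ with unit intensity. The potential $V=X-Y$ and the output spike train $\cN$ satisfy
\begin{equation}\label{eq:neuron}
\begin{cases}
\diff X(t)=-X(t)\diff t+\sum_{\chi_i=1}w_i\,\cN_i(\diff t)-\rho X(t-)\,\cN(\diff t),\\
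\diff Y(t)=-Y(t)\diff t+\sum_{\chi_i=-1}w_i\,\cN_i(\diff t),\\
\cN(\diff t)=\cP\bigl((0,\beta(V(t-))],\diff t\bigr).
\end{cases}
\end{equation}
Here $\rho=1$ if the excitatory potential is reset at output spikes, and $\rho=0$ if not. The following assumptions hold throughout.
\begin{enumerate}
\item The activation function $\beta:\R\to\R_+$ is Lipschitz and nondecreasing.
\item It is strictly increasing on $[v_0,\infty)$, where $v_0=0$ if all synapses are excitatory, and $v_0<0$ otherwise.
\item If $\rho=1$, then $\inf\beta>0$.
\end{enumerate}
The two neurons of~\cite{RV} correspond to $n=1$, $\rho=0$ and $\beta(v)=(\nu+v)^+$, the slope being absorbed in the weight.

For fixed $w$ there is a stationary solution, which is a function of the past of the Poisson processes. If $\rho=0$, then $X$ and $Y$ are shot noises. If $\rho=1$, every point of $\cP$ below $\inf\beta$ is an output spike. We call these times \emph{regenerations}, and build $X$ from the last one. The stationary output rate is $r=r(w)=\E\,\beta(V(0))$.

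\subsection{The sixteen pair-based rules}

A rule consists of amplitudes $B_1,B_2\in\R$, decay rates $\gamma_1,\gamma_2>0$, and a matrix $\mathbf K\in\{0,1\}^{2\times2}$, as in~\cite{RV}. At synapse $i$, for $s<t$:
\begin{itemize}
\item a spike of $\cN_i$ at $s$ and an output spike at $t$ contribute $B_1e^{-\gamma_1(t-s)}$, unless $K_{11}\cN_i(s,t)+K_{12}\cN(s,t)>0$;
\item an output spike at $s$ and a spike of $\cN_i$ at $t$ contribute $B_2e^{-\gamma_2(t-s)}$, unless $K_{21}\cN_i(s,t)+K_{22}\cN(s,t)>0$.
\end{itemize}
The intervals are open. The all-to-all scheme (PA) has $\mathbf K=0$, the nearest neighbor symmetric scheme (PNS) has the identity matrix, and the reduced scheme (PNR) has all entries equal to $1$. A rule is Hebbian if $B_1>0>B_2$, and anti-Hebbian if $B_1<0<B_2$. Different synapses may have different rules.

In the stationary regime with weights $w$, the mean contribution per unit time is
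\[
f_i(w)=B_1P_i(w)+B_2D_i(w),
\]
where $P_i$ collects the exponential factors of the pre-post pairs, and $D_i$ those of the post-pre pairs. If the output were an independent Poisson process with rate $r$, the drift of an input with rate $\lambda$ would be the \emph{rate-based mean-field drift}
\begin{equation}\label{eq:mf}
f^0(r)=\lambda r\left(\frac{B_1}{\gamma_1+K_{11}\lambda+K_{12}r}+\frac{B_2}{\gamma_2+K_{21}\lambda+K_{22}r}\right).
\end{equation}

\begin{definition}
Two synapses are \emph{exchangeable} if they have the same type and the same rule, and if the rates $(\lambda_A)$ are invariant under their transposition. A \emph{population} is a set of pairwise exchangeable synapses. Its common rate is written $\lambda$, and its \emph{sign} is $\sigma=\chi\,\sgn(B_1)$.
\end{definition}

Exchangeable synapses may have different weights and may be strongly correlated.

\subsection{The slow-fast limit}

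In the plastic system the weights $W^\eps(t)$ vary in $[0,\wm]$, with $\wm\in(0,\infty]$. The system starts at time $0$ from weights $w(0)$, with $X=Y=0$ and no past spikes. At each spike, $\eps$ times the contribution of the pairs ending there is added to $W_i^\eps$, and the result is projected on $[0,\wm]$.

The averaged system is the reflected equation
\begin{equation}\label{eq:ode}
\frac{\diff w_i}{\diff t}=
\begin{cases}
f_i(w)&\text{if }0<w_i<\wm,\\
\max(f_i(w),0)&\text{if }w_i=0,\\
\min(f_i(w),0)&\text{if }w_i=\wm,
\end{cases}
\end{equation}
for almost every $t$, with $w$ absolutely continuous. A weight at $0$ is free to grow again. An \emph{equilibrium} is a constant solution.

\begin{proposition}[Averaging Principle]\label{pr:avg}
The function $f$ is locally Lipschitz and grows at most linearly. Equation~\eqref{eq:ode} has a unique solution on $\R_+$ from each initial state. Almost surely, $W^\eps(t/\eps)\to w(t)$ as $\eps\to0$, uniformly on bounded intervals.
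\end{proposition}

This is proved in Appendix~\ref{app:avg}. From now on, \emph{solution} means solution of~\eqref{eq:ode}. The long-time results therefore describe the spiking system when first $\eps\to0$ and then $t\to\infty$.

\section{Results}

The proofs of the results of this section are in Appendix~\ref{app:proofs}.

\subsection{Competition depends on the product of two signs}

\begin{definition}
The rule of a population is \emph{regular} if $B_1\neq0$ and at least one of the following holds:
\begin{itemize}
\item[(R1)] $K_{21}K_{22}=0$;
\item[(R2)] $B_1B_2\ge0$;
\item[(R3)] the scheme is PNR, $\gamma_1\le\gamma_2$ and $\lambda|B_2|\le(\lambda+\gamma_1)|B_1|$.
\end{itemize}
\end{definition}

Condition (R1) covers twelve schemes, among them PA and PNS, with no restriction on $B_2$, $\gamma_1$ or $\gamma_2$.

\begin{theorem}[Sign Law]\label{th:sign}
Let $i$ and $j$ be exchangeable synapses with a regular rule and sign $\sigma$. For every $w\in\R_+^n$,
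\[
w_i>w_j\quad\Longrightarrow\quad\sigma\bigl(f_i(w)-f_j(w)\bigr)>0.
\]
\end{theorem}

Nothing is assumed about the weights, rates or rules of the other synapses. The four cases are shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
& Hebbian & Anti-Hebbian\\ \hline
Excitatory & competition ($\sigma=1$) & equalization ($\sigma=-1$)\\
Inhibitory & equalization ($\sigma=-1$) & competition ($\sigma=1$)\\ \hline
\end{tabular}
\medskip
\caption{The sign law for regular rules}\label{tab}
\end{table}

For PNR with $\gamma_1=\gamma_2$, the Hebbian and anti-Hebbian rules that are not regular have a drift of constant sign.

\begin{proposition}\label{pr:dom}
Suppose that synapse $i$ follows PNR with $B_1B_2<0$, $\gamma_1\ge\gamma_2$ and $\lambda_i|B_2|\ge(\lambda_i+\gamma_1)|B_1|$. Then $B_2f_i(w)>0$ whenever $r(w)>0$.
\end{proposition}

The sign law constrains each population, whatever the others do.

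\begin{theorem}\label{th:pop}
Consider a population with a regular rule, and let $\wm\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\sigma=-1$, the difference between its largest and smallest weights is nonincreasing. It tends to $0$ along every bounded solution.
\item[(b)] Let $\sigma=1$. Along a bounded solution, if two of its weights differ initially, then one of the two reaches $0$ or $\wm$ in finite time. At a Lyapunov stable equilibrium, at most one of its weights lies in $(0,\wm)$.
\end{enumerate}
\end{theorem}

\medskip
\noindent\textbf{Discussion}.
With a finite upper bound, part (b) says that stable equilibria have the two-point structure seen in the simulations of~\cite{SMA}. If one regular Hebbian rule acts on an excitatory and an inhibitory population of the same neuron, it separates the first and levels the second.

Equal rates are not always needed. If the inputs are independent and $K_{11}=K_{21}=0$, the sign law holds for the normalized drifts $f_i/\lambda_i$ of any two synapses with the same type and rule (see Appendix~\ref{app:sign}).

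\subsection{Many competing synapses reduce to one}

Suppose now that all synapses form one population and that $\wm=\infty$. Let $e_1=(1,0,\dots,0)$ and
\[
g(x)=f_1(xe_1).
\]
This is the drift of a neuron with a single input of rate $\lambda$, as in~\cite{RV}. We call $x'=g(x)$, reflected at $0$, the \emph{one-synapse equation}. The initial lead of synapse $1$ is
\[
\Delta=w_1(0)-\max_{j>1}w_j(0),
\]
with $\Delta=w_1(0)$ if $n=1$.

\begin{theorem}[Reduction]\label{th:red}
Consider a bounded solution for a single population with a regular rule and $\wm=\infty$.
\begin{enumerate}
\item[(a)] If $\sigma=1$ and $\Delta>0$, there is $t_0<\infty$ such that $w_1(t_0)\ge\Delta$ and $w_j(t)=0$ for all $j>1$ and $t\ge t_0$. After $t_0$, the weight $w_1$ solves the one-synapse equation and converges to one of its equilibria.
\item[(b)] If $\sigma=-1$, every limit point of the solution is an equilibrium at which all weights are equal.
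\end{enumerate}
\end{theorem}

After relabeling, $\Delta>0$ holds for almost every initial state. Boundedness is automatic in several natural cases.

\begin{proposition}\label{pr:bdd}
For a single population with $\rho=0$ and $\wm=\infty$, all solutions are bounded in each of the following cases:
\begin{enumerate}
\item[(i)] the synapses are excitatory, $\beta$ is bounded, and $f^0(\sup\beta)<0$;
\item[(ii)] they are inhibitory, $\beta(v)=(\nu+v)^+$ with $\nu>0$, and the rule is Hebbian;
\item[(iii)] they are excitatory, $\beta(v)=(\nu+v)^+$ with $\nu\ge0$, and the rule is PNR with $0<B_1<-B_2$.
\end{enumerate}
\end{proposition}

\medskip
\noindent\textbf{Discussion}.
In case (a) the one-synapse model is the exact late-time dynamics, however large $n$ is and however weak the synapses are initially.

Case (ii) supports the numerical observation of~\cite{RV} that the scheme matters little for inhibition. For every regular Hebbian rule, the inhibitory weights stay bounded and approach the set of equilibria with equal weights. The limit points are positive if $f^0(\nu)>0$, because $f_i(0)=f^0(\nu)$.

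\subsection{Phase diagram of the reduced scheme}

\begin{theorem}\label{th:pnr}
Consider a single excitatory population of $n\ge1$ synapses, with $\rho=0$, $\wm=\infty$ and $\beta(v)=(\nu+v)^+$, $\nu\ge0$. Let the rule be PNR with $\gamma_1=\gamma_2=\gamma$, $B_1>0$ and $B_2=-bB_1<0$. There is a number $b_c$, depending only on $(\lambda,\gamma,\nu)$, with
\[
1<b_c\le1+\frac{\gamma}{\max(\lambda,\nu)},\qquad\text{and}\qquad b_c=1+\frac{\gamma}{\lambda(1+\lambda+\gamma)}\ \text{ if }\nu=0,
\]
such that the following holds for every solution with $\Delta>0$.
\begin{enumerate}
\item[(a)] If $b\le1$, then $g>0$ on $(0,\infty)$ and the solution is unbounded.
\item[(b)] If $1<b<b_c$, there are $0\le w_-<w_+<\infty$ such that $g>0$ on $(w_-,w_+)$ and $g<0$ on $(0,w_-)\cup(w_+,\infty)$. One has $w_-=0$ if and only if $\nu=0$. All weights but $w_1$ vanish after a finite time, and $w_1$ converges to $0$, $w_-$ or $w_+$. The limit is $w_+$ whenever $\Delta>w_-$.
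\item[(c)] If $b>b_c$, then $g<0$ on $(0,\infty)$ and the solution converges to $0$.
\end{enumerate}
\end{theorem}

\medskip
\noindent\textbf{Discussion}.
For $n=1$ and equal time constants, this proves the picture found numerically in~\cite{RV}. There is one positive fixed point if $\nu=0$, there are two if $\nu>0$, and the range in which they exist vanishes as $\nu\to\infty$. The anti-Hebbian half of the one-synapse diagram follows by changing the sign of $g$.

For $b>1$ the mean-field drift~\eqref{eq:mf} equals $B_1(1-b)\lambda r/(\lambda+\gamma+r)$, which is negative at every positive output rate. It predicts that all synapses vanish. Yet if $\nu=0$ and $1<b<b_c$, any strict lead, however small, gives
\[
\lim_{t\to\infty}\ \lim_{\eps\to0}W^\eps(t/\eps)=w_+e_1\qquad\text{almost surely},
\]
with $w_+$ independent of $n$. The rule selects one input and gives it a finite weight, with no upper bound, normalization or weight-dependent update.

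\subsection{A pairing scheme that reverses the law}

Some restriction on the rule is necessary in Theorem~\ref{th:sign}.

\begin{proposition}\label{pr:exc}
Take $n$ independent excitatory inputs with $\lambda=2$, and let $\rho=0$, $\wm=\infty$ and $\beta(v)=v^+$. Use the Hebbian rule
\[
\gamma_1=\gamma_2=1,\qquad(B_1,B_2)=\left(1,-\tfrac{11}{10}\right),\qquad\mathbf K=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
For all large $n$ there is an asymptotically stable equilibrium with $n$ equal positive weights. Its output rate tends to $19$ as $n\to\infty$.
\end{proposition}

With the same parameters, PNR has $b_c=9/8>11/10$, so a strict leader survives alone. Changing the single entry $K_{11}$ replaces exclusion by the stable coexistence of all synapses.

\section{Conclusion}

For regular rules, the type of two exchangeable synapses and the sign of their pre-post amplitude decide whether they compete. In a single competing population, the bounded trajectories with a strict leader and no upper bound end with at most one synapse. Its fate is given by the one-synapse equation, where the pairing scheme is decisive. The effects described in~\cite{RV} therefore also govern these neurons with many inputs.

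Several questions remain. We have no global result for inputs with different rates. With a finite upper bound, we constrain the stable equilibria but do not prove convergence to them. The sign law is not established for Hebbian or anti-Hebbian PNR with $\gamma_1>\gamma_2$. Finally, at fixed $\eps$, noise should break ties and may change the outcome over very long times, which the averaged system does not describe.

\appendix

\section{The averaging principle}\label{app:avg}

We prove Proposition~\ref{pr:avg} by driving all neurons with the same Poisson processes, in the manner of~\cite{BM}. We use Mecke's formula~\cite{LP}: if $\eta$ is a Poisson process with intensity measure $m$ and $F\ge0$, then
\[
\E\sum_{p\in\eta}F(p,\eta)=\int\E F(p,\eta+\delta_p)\,m(\diff p).
\]
We also use that the Skorokhod reflection map $\Gamma$ on an interval is Lipschitz for the uniform norm~\cite{KLRS}. It is applied to each coordinate.

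\subsubsection*{Domination}
Fix $R>0$. Let
\[
S_i(t)=\int_{(-\infty,t]}e^{-(t-s)}\cN_i(\diff s),\qquad S=\sum_iS_i,
\]
and let $\overline\cN$ consist of the times of the points of $\cP$ below $\beta(RS(t-))$. A neuron whose weights stay in $[0,R]$, constant or not, has $V\le RS$. Its output is therefore contained in $\overline\cN$.

Call $(s,t)$, $s<t$, a \emph{candidate pair} for synapse $i$ if one time belongs to $\cN_i$ and the other to $\overline\cN$. Give it the mass $e^{-\gamma(t-s)}$, placed at time $t$, where $\gamma$ is the smallest decay rate of all the rules. These masses form a stationary ergodic random measure. Its intensity is $O(1+R)$, since $\beta$ is Lipschitz and shot noises have second moments. Up to a constant factor it dominates all contributions, so $f$ grows at most linearly.

\subsubsection*{Sensitivity to the weights}
Let $\kappa(s)$ be the last regeneration in $(-\infty,s]$ if $\rho=1$, and $\kappa(s)=s$ if $\rho=0$. Fix $w\in[0,R]^n$ and $\delta,a>0$. Let $V^w$ be the stationary potential with weights $w$, let $L$ be the Lipschitz constant of $\beta$, and put
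\[
\xi(\theta)=\delta S(\theta-)+Re^{-a}S(\theta-a).
\]
A point $(y,\theta)$ of $\cP$ with $\theta\in\overline\cN$ is \emph{doubtful} if $|y-\beta(V^w(\theta-))|\le L\xi(\theta)$. A candidate pair $(s,t)$ is doubtful if $t-\kappa(s)>a$, or if a doubtful point has its time in $[\kappa(s),t]$.

Suppose that $(s,t)$ is not doubtful. Take a neuron whose weights are always in $[0,R]$, and within $\delta$ of $w$ during $[t-2a,t]$. For $\theta\in[\kappa(s),t]$, its potential differs from $V^w$ by at most $\xi(\theta)$ just before $\theta$. If $\rho=1$, this holds for $\theta>\kappa(s)$ as long as the two outputs have agreed since $\kappa(s)$, where both neurons fire and are reset. By induction over the points of $\overline\cN$, the outputs agree on $[\kappa(s),t]$. The pair then gives the same contribution in both neurons.

We claim that the mass of doubtful pairs has intensity at most
\begin{equation}\label{eq:doubt}
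C_R\,\delta+o(1)\qquad(a\to\infty),
\end{equation}
uniformly in $w$. Pairs with $t-\kappa(s)>a$ give $o(1)$, by dominated convergence. For the others, move the mass of each pair to each doubtful point in its interval. By stationarity and Mecke's formula for $\cP$, the resulting intensity is at most $2L\,\E[\xi(0)Q]$. Here $Q$ is the total mass of the candidate pairs with $\kappa(s)\le0\le t$, after adding the point $0$ to $\overline\cN$.

In these pairs $s\le0$ if $\rho=0$. If $\rho=1$, then $s$ precedes the first regeneration after $0$, which is exponentially distributed. The counts of $\cN_i$ and $\overline\cN$ in unit intervals have all moments. Summing over unit intervals, with the inequalities of Minkowski and H\"older, gives $\E Q^2<\infty$. This proves~\eqref{eq:doubt}. Applying it to constant weights within $\delta$ of $w$, and letting $a\to\infty$, shows that $f$ is Lipschitz on $[0,R]^n$.

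\subsubsection*{Convergence}
Equation~\eqref{eq:ode} reads $w=\Gamma\bigl(w(0)+\int_0^\cdot f(w)\bigr)$. Picard iteration and Gronwall's lemma give a unique global solution. Fix $T$, and take $R$ larger than all its coordinates on $[0,T]$.

Let $C^\eps(t)$ be $\eps$ times the vector of contributions up to time $t/\eps$. Then $W^\eps(\cdot/\eps)=\Gamma(w(0)+C^\eps)$. Stop both processes when a weight exceeds $R$. We work on the almost sure event where the ergodic theorem holds for the dominating measure and, for all rational $(w,\delta,a)$, for the contributions of the stationary neuron and for the doubtful mass.

By domination, every sequence $\eps\to0$ has a subsequence along which the stopping times converge in $[0,\infty]$ and the stopped processes converge uniformly on $[0,T]$ to Lipschitz functions $C$ and $W=\Gamma(w(0)+C)$. Let $t\in(0,T)$ precede the limit of the stopping times. Choose rational $w$ and $\delta$ with $\|W(t)-w\|_\infty<\delta$. For $t'<t''$ close to $t$, estimate~\eqref{eq:doubt} with $a\to\infty$ gives
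\[
\|C(t'')-C(t')-(t''-t')f(w)\|_\infty\le C'_R\,\delta\,(t''-t').
\]
Letting $\delta\to0$ yields $C'(t)=f(W(t))$. So $W$ is the solution of~\eqref{eq:ode} up to that limit. As this solution stays below $R$, no stopping occurs before $T$ for small $\eps$. The proposition follows. \qed

\section{Proofs}\label{app:proofs}

\subsection{Representation of the drift}

Fix $w$ and $i$, and write $\lambda=\lambda_i$. Starting from a state $(X,Y)$ at time $0$, consider two experiments.
\begin{itemize}
\item \emph{Insertion.} An event $A\ni i$, chosen with probability $\lambda_A/\lambda$, occurs at time $0$. The inputs then run as usual.
\item \emph{Silencing.} All events containing $i$ are deleted after time $0$.
\end{itemize}
Let $M_i^+(t)$ and $M_i^-(t)$ be the respective numbers of output spikes in $(0,t]$. Under $\P$ the initial state is stationary. Under $\P^0$ it is the state just after a typical output spike, that is, $((1-\rho)X(0),Y(0))$ under the stationary law weighted by $\beta(V(0))/r$. Define
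\[
G_i(t)=e^{-\lambda t}\,\P(M_i^-(t)=0),\qquad H_i(t)=re^{-\lambda t}\,\P^0(M_i^-(t)=0),
\]
with $H_i=0$ if $r=0$. Integrals in $t$ without limits are over $(0,\infty)$.

\begin{lemma}\label{le:drift}
According to the value of $(K_{11},K_{12})$,
\begin{align}
(0,0):\quad P_i&=\lambda\gamma_1\int e^{-\gamma_1t}\,\E M_i^+(t)\diff t,\label{eq:P00}\\
(0,1):\quad P_i&=\lambda\gamma_1\int e^{-\gamma_1t}\,\P(M_i^+(t)\ge1)\diff t,\label{eq:P01}\\
(1,0):\quad P_i&=r-\gamma_1(\lambda+\gamma_1)\int e^{-(\lambda+\gamma_1)t}\,\E M_i^-(t)\diff t,\label{eq:P10}\\
(1,1):\quad P_i&=-\gamma_1+(\lambda+\gamma_1)\int e^{-\gamma_1t}\bigl(\gamma_1G_i(t)+H_i(t)\bigr)\diff t.\label{eq:P11}
\end{align}
If $K_{21}K_{22}=0$, then $D_i$ depends on $i$ only through its rate and its rule. Otherwise,
\begin{equation}\label{eq:D11}
D_i=\lambda\int e^{-\gamma_2t}H_i(t)\diff t.
\end{equation}
\end{lemma}

\begin{proof}
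By Mecke's formula, the output after a typical spike of $\cN_i$ is that of the insertion experiment. If $K_{11}=0$, this spike is paired with all later output spikes, or with the first one. Integration by parts gives~\eqref{eq:P00} and~\eqref{eq:P01}.

In the stationary regime, let $\tau_i$ and $\tau$ be the times elapsed at $0$ since the last spikes of $\cN_i$ and $\cN$. Conditioning on $\cN_i(0,t]=0$ has the same effect on $(0,t]$ as silencing. A shift by $t$ therefore gives
\[
\E\bigl[\beta(V(0));\tau_i>t\bigr]=e^{-\lambda t}\frac{\diff}{\diff t}\E M_i^-(t),\qquad \P(\tau_i\wedge\tau>t)=G_i(t).
\]
In case $(1,0)$ we have $P_i=\E[\beta(V(0))e^{-\gamma_1\tau_i}]$. Writing $e^{-\gamma_1\tau_i}=1-\gamma_1\int_0^{\tau_i}e^{-\gamma_1t}\diff t$ and integrating by parts gives~\eqref{eq:P10}.

Summing over the output spikes before $0$ that are followed by no spike of $\cN$ or $\cN_i$, we obtain, for any $\gamma>0$,
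\begin{equation}\label{eq:post}
\E\bigl[e^{-\gamma\tau};\tau<\tau_i\bigr]=\int e^{-\gamma t}H_i(t)\diff t.
\end{equation}
Spikes of $\cN_i$ see the stationary state, so~\eqref{eq:D11} follows.

In case $(1,1)$, consider the trace $Z=e^{-\gamma_1\tau_i}\mathbf 1_{\{\tau_i<\tau\}}$ as a stationary process. It decays at rate $\gamma_1$, is set to $1$ at spikes of $\cN_i$, and is set to $0$ at output spikes. The mean amount removed by output spikes per unit time is exactly $P_i$. Its mean drift is zero, so
\[
P_i=\lambda-(\lambda+\gamma_1)\E Z.
\]
By~\eqref{eq:post},
\[
\E Z=\E e^{-\gamma_1(\tau_i\wedge\tau)}-\int e^{-\gamma_1t}H_i\diff t=1-\int e^{-\gamma_1t}(\gamma_1G_i+H_i)\diff t.
\]
This gives~\eqref{eq:P11}.

Finally, for $(K_{21},K_{22})=(0,0)$, $(1,0)$ and $(0,1)$, the future of $\cN_i$ being independent of the past, $D_i$ equals $\lambda r/\gamma_2$, $\lambda r/(\lambda+\gamma_2)$ and $\lambda\E e^{-\gamma_2\tau}$ respectively.
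\end{proof}

\subsection{The sign law}\label{app:sign}

\begin{lemma}\label{le:coupling}
Let $i,j$ be exchangeable excitatory synapses with $w_i>w_j$. From any initial state, the experiments can be coupled so that
\[
M_i^+(t)\ge M_j^+(t)\quad\text{and}\quad M_j^-(t)\ge M_i^-(t)\qquad\text{for all }t.
\]
In each comparison, for all large $t$, there is a positive probability that the smaller count is zero and the larger is not. For inhibitory synapses the same holds with the inequalities reversed.
\end{lemma}

\begin{proof}
Consider two neurons with the same initial state, the same $\cP$ and the same event times. Suppose that at each event the first receives at least as much excitation as the second, and at most as much inhibition. We show that their counts satisfy $M\ge M'$.

We always have $Y\le Y'$. If $\rho=0$, then also $X\ge X'$, and the claim is clear. If $\rho=1$, the following property is preserved:
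\[
M>M',\qquad\text{or}\qquad M=M'\text{ and }X\ge X'.
\]
Decay and input events preserve it. In the second situation, every spike of the second neuron is a spike of the first. In the first situation, the counts can become equal only at a spike of the second neuron, and then $X'=0\le X$.

Let $\pi$ be the transposition of $i$ and $j$. For insertion, match the event $A\ni i$ with $\pi A\ni j$, and use the same later inputs. If $j\in A$, the two events coincide. Otherwise $A$ has the larger total weight, by $w_i-w_j$. For silencing, match each event $A\not\ni i$ of the experiment for $i$ with the event $\pi A\not\ni j$ of the experiment for $j$. If $j\notin A$, they coincide. Otherwise $\pi A$ has the larger total weight. These are couplings because $\lambda_{\pi A}=\lambda_A$, and the inequalities follow for both types.

For strictness, fix $t>1$. With positive probability, the only event in $[0,t]$ is one that matches $\{i\}$ with $\{j\}$, and it occurs before time $1$. On this event, the potentials computed without output spikes satisfy $V>V'$ on $[1,t]$, and they decay to $0$. Moreover $V(s)>v_0$ for all $s$ beyond a time that depends only on $w$ and the initial state. If $v_0=0$, this is because $V>V'\ge0$. Hence, for large $t$, the conditional probability of $M'(t)=0<M(t)$ is
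\[
\exp\Bigl(-\int_0^t\beta(V')\Bigr)-\exp\Bigl(-\int_0^t\beta(V)\Bigr)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}]
Let $\chi$ be the common type. Lemma~\ref{le:coupling} gives $\chi(G_i-G_j)\ge0$ and $\chi(H_i-H_j)\ge0$. Integrating its strict part first over $t$, and then over the initial state, gives $\chi\int e^{-\gamma_1t}(G_i-G_j)\diff t>0$. In the same way, each of the formulas~\eqref{eq:P00}--\eqref{eq:P11} yields
\[
\chi(P_i-P_j)>0.
\]
Under (R1) we have $D_i=D_j$, and the theorem follows. Otherwise $\chi(D_i-D_j)\ge0$ by~\eqref{eq:D11}, which settles (R2). For PNR,
\begin{multline}\label{eq:pnr}
f_i=B_1\gamma_1\Bigl((\lambda+\gamma_1)\int e^{-\gamma_1t}G_i\diff t-1\Bigr)\\
+\int\bigl(B_1(\lambda+\gamma_1)e^{-\gamma_1t}+B_2\lambda e^{-\gamma_2t}\bigr)H_i\diff t.
\end{multline}
Under (R3), the coefficient of $H_i$ is zero or has the sign of $B_1$ at every $t$. This completes the proof.
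\end{proof}

If the inputs are independent and $K_{11}=K_{21}=0$, then $D_i/\lambda_i$ does not involve $\lambda_i$, and $P_i/\lambda_i$ involves only the insertion of $\{i\}$. The comparison of insertions then needs no assumption on the rates. This proves the remark following Theorem~\ref{th:pop}.

\begin{proof}[Proof of Proposition~\ref{pr:dom}]
If $r>0$, the firing rate just after time $0$ is positive with positive probability, so $G_i(t)<e^{-\lambda t}$ for $t>0$. The first term of~\eqref{eq:pnr} then has the sign of $-B_1$, which is that of $B_2$. By hypothesis, the coefficient of $H_i$ is zero or has the sign of $B_2$.
\end{proof}

\subsection{Dynamics of the weights}

We use two standard facts on locally Lipschitz functions. Almost everywhere, the derivative of a finite maximum is that of any function attaining it. The derivative of a function vanishes almost everywhere on its zero set.

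By Theorem~\ref{th:sign} and continuity, for every compact set of weights and every $d_0>0$, there is $c>0$ such that on this set, within a population with a regular rule,
\begin{equation}\label{eq:unif}
w_i-w_j\ge d_0\quad\Longrightarrow\quad\sigma(f_i-f_j)\ge c.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:pop}]
(a) Let $d=w_i-w_j$, where $w_i$ and $w_j$ are the largest and smallest weights of the population. If $d>0$, then $w_i>0$ and $w_j<\wm$, so $d'\le f_i-f_j<0$ almost everywhere. For a bounded solution, a positive limit of $d$ would contradict~\eqref{eq:unif}.

(b) Let $w_i(0)>w_j(0)$. While both weights are in $(0,\wm)$, their difference increases, at rate at least $c$ by~\eqref{eq:unif}. This cannot last forever on a bounded solution. If a stable equilibrium had two weights of the population in $(0,\wm)$, a nearby solution with these two weights different would stay nearby forever. We have just excluded this.
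\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:red}]
(a) We may assume $n\ge2$. Let $m=\max_{j>1}w_j$ and $d=w_1-m$. Let $t_1$ be the first time at which $m=0$ and $f_1\le0$. Before $t_1$, and as long as $d>0$, we have almost everywhere
\[
d'=f_1-f_j>0\ \text{ if }m=w_j>0,\qquad d'=f_1>0\ \text{ if }m=0.
\]
So $d$ is nondecreasing, and at least $\Delta$, up to time $t_1$.

Suppose that $t_1<\infty$. Let $x(t)$ solve the one-synapse equation from $x(t_1)=w_1(t_1)$. As $g(x(t_1))\le0$, uniqueness shows that $x$ is nonincreasing and that $g(x(t))\le0$ for $t\ge t_1$. By the sign law and continuity, $f_j(x(t)e_1)\le g(x(t))\le0$ for $j>1$. Hence $x(t)e_1$ solves~\eqref{eq:ode} and equals $w(t)$. We take $t_0=t_1$.

Suppose that $t_1=\infty$. Then $d$ increases to a finite limit $x\ge\Delta$. By~\eqref{eq:unif}, the set of times at which $m>0$ has finite measure. Since $m$ is Lipschitz, $m\to0$, and so $w\to xe_1$. As $w_1$ converges and $w_1'\to g(x)$, we get $g(x)=0$. The sign law gives $f_j(xe_1)<0$ for $j>1$. These weights therefore reach $0$ in finite time and stay there.

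In both cases $w_1$ is eventually a bounded solution of a scalar equation. It is monotone and converges to an equilibrium.

(b) By Theorem~\ref{th:pop}, the limit points are the vectors $(x,\dots,x)$ with $x\in[\underline x,\overline x]$, where $\underline x$ and $\overline x$ are the lower and upper limits of the mean weight. At such a vector all the $f_i$ have a common value $F(x)$. If $F(x)\ne0$ for some $x\in(\underline x,\overline x)$, then at large times the mean weight can cross the level $x$ in only one direction, which is impossible. Thus $F=0$ on $[\underline x,\overline x]$ if $\underline x<\overline x$. If $\underline x=\overline x$, the solution converges, and its limit is an equilibrium by continuous dependence on the initial state.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bdd}]
It suffices to show that $f_i<0$ when $w_i$ exceeds a constant independent of the other weights.

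(i) The output contains the points of $\cP$ below $\beta(w_iS_i(t-))$, and is contained in those below $\sup\beta$. Since $S_i>0$, these two sets coincide on any bounded interval once $w_i$ is large. By dominated convergence, $f_i\to f^0(\sup\beta)$, uniformly in the other weights.

(ii) Here $V\le0$ and $r>0$. After an insertion, the firing rate is zero until time $\ln(w_i/\nu)$, and its mean is at most $r$ afterwards. The scheme PA retains the most pairs and PNR the fewest. The firing rate never exceeds $\nu$, so $H_i(t)\ge re^{-(\lambda+\nu)t}$. For $w_i\ge\nu$, formulas~\eqref{eq:P00} and~\eqref{eq:D11} thus give, for every scheme,
\[
P_i\le\frac{\lambda r}{\gamma_1}\Bigl(\frac{\nu}{w_i}\Bigr)^{\gamma_1},\qquad D_i\ge\frac{\lambda r}{\lambda+\nu+\gamma_2}.
\]

(iii) Each input spike starts at most one retained pair, so $P_i\le\lambda$. Let $\zeta$ be the minimum of $\tau_i$ and an independent exponential time with rate $\gamma_2$. Then
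\[
\frac{D_i}{\lambda}=\P(\tau<\zeta)\ge1-\E\exp\Bigl(-w_i\int_{-\zeta}^0S_i(s)\diff s\Bigr),
\]
which tends to $1$ as $w_i\to\infty$.
\end{proof}

\subsection{The linear neuron}

In this subsection $\rho=0$, $\beta(v)=(\nu+v)^+$, and the synapses are excitatory with rate $\lambda$. Put
\[
u=u(t)=1-e^{-t},\qquad\Ein(x)=\int_0^x\frac{1-e^{-s}}{s}\diff s.
\]

\subsubsection{Explicit formulas}
Let the inputs be independent. The Laplace functional of a Poisson process gives $-\ln\E e^{-\theta X(0)}=\lambda\sum_j\Ein(\theta w_j)$; compare~\cite[Proposition~1]{RVscal}. The integral of the firing rate over $(0,t]$ is $\nu t+X(0)u(t)$, plus $w_ju(t-s)$ for each spike $s$ of each input $j$ in this interval. The probability of no output spike in $(0,t]$ is therefore
\[
U(t)=\exp\Bigl(-\nu t-\lambda\sum_j\Bigl[\Ein(w_ju)+\int_0^t\bigl(1-e^{-w_ju(s)}\bigr)\diff s\Bigr]\Bigr)=\exp\Bigl(-\int_0^th\Bigr),
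\]
where $h=\nu+\lambda\sum_j(1-e^{-w_ju})/u$. Adding or removing the spikes of input $i$ gives
\begin{equation}\label{eq:lin}
\begin{gathered}
\P(M_i^+(t)=0)=Ue^{-w_iu},\\
G_i=U\exp\Bigl(-\lambda\int_0^te^{-w_iu(s)}\diff s\Bigr),\qquad H_i=hG_i.
\end{gathered}
\end{equation}
The last identity holds because $\E[(\nu+X(0))e^{-uX(0)}]=h\,\E e^{-uX(0)}$.

Now take one synapse with weight $x>0$, and PNR with $\gamma_1=\gamma_2=\gamma$. Let
\[
c=\lambda+\nu+\gamma,\qquad\varphi(s)=e^{-\lambda\Ein(s)},\qquad\psi(s)=(1-e^{-s})\varphi(s),
\]
so that $s\varphi'(s)=-\lambda\psi(s)$ and $G_1(t)=e^{-(\lambda+\nu)t}\varphi(xu)$. Set
\[
I=\int e^{-ct}\varphi(xu)\diff t,\quad Q_0=\lambda\int e^{-ct}\frac{\psi(xu)}u\diff t,\quad Q_1=\lambda\int e^{-ct}\psi(xu)\diff t.
\]
Integration by parts gives $cI=1-Q_0+Q_1$. From~\eqref{eq:P11}, \eqref{eq:D11} and~\eqref{eq:lin},
\begin{equation}\label{eq:PD}
\begin{aligned}
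D_1&=\lambda(\nu I+Q_0)=\frac\lambda c\bigl(\nu+(\lambda+\gamma)Q_0+\nu Q_1\bigr),\\
P_1-D_1&=\gamma(cI+Q_0-1)=\gamma Q_1.
\end{aligned}
\end{equation}
With $\delta=b-1$, we have $g/B_1=\gamma Q_1-\delta D_1$. We take $u$ as the variable of integration and use $\lambda\int_0^\infty\psi(xu)\diff u/u=1$. This gives
\begin{equation}\label{eq:mellin}
g(x)=\lambda B_1\int_0^\infty\psi(xu)\mu(u)\frac{\diff u}u,
\end{equation}
with
\[
\mu(u)=\mathbf 1_{\{u<1\}}(1-u)^{c-1}\Bigl(\gamma u-\frac{\delta\lambda}{c}(\lambda+\gamma+\nu u)\Bigr)-\frac{\delta\lambda\nu}{c}.
\]

\subsubsection{Counting the fixed points}
The argument is of variation diminishing type, in the sense of~\cite{Kar}. We give it in full.

\begin{lemma}\label{le:lc}
Let $\ell(y)=\ln\psi(e^y)$. The function $q=-\ell''$ is positive, and $\ln q$ is concave.
\end{lemma}

\begin{proof}
With $s=e^y$, we have $\ell'(y)=s/(e^s-1)-\lambda(1-e^{-s})$. Hence
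\[
q(y)=se^{-s}(\lambda+p(s)),\qquad p(s)=\frac{s-1+e^{-s}}{(1-e^{-s})^2}>0,
\]
and
\[
(\ln q)''(y)\le-s+s\,\frac{p'(s)+sp''(s)}{\lambda+p(s)}.
\]
It is enough to show that $p'+sp''\le p$. Differentiation gives
\begin{multline*}
e^{-s}(e^s-1)^4(p-p'-sp'')\\
=(s-2)e^{3s}+(4+5s-2s^2)e^{2s}-(2+5s+4s^2)e^s-s.
\end{multline*}
On the right, the coefficient of $s^k/k!$ is
\[
(k-6)\bigl(3^{k-1}-k2^{k-1}\bigr)+2^{k+2}-(4k^2+k+2)-\mathbf 1_{\{k=1\}}.
\]
For $k=0,\dots,5$ it equals $0,0,0,0,4,20$. For $k\ge6$ it is nonnegative, because $3^{k-1}\ge k2^{k-1}$ and $2^{k+2}\ge4k^2+k+2$.
\end{proof}

\begin{lemma}\label{le:zeros}
Let $b>1$, and suppose that $g$ is positive somewhere. Then $g(e^y)$ has the sign of a function $\Theta(y)$ that is strictly monotone, or strictly increasing and then strictly decreasing. If $\nu=0$, then $\Theta$ is strictly decreasing.
\end{lemma}

\begin{proof}
The affine factor in $\mu$ is negative at $u=0$. Since $\mu$ is positive somewhere, this factor is increasing, and positive on an interval $(u_0,1)$ with $u_0>0$. On this interval its product with $(1-u)^{c-1}$ is log-concave if $c\ge1$, and increasing if $c<1$. Hence $\{\mu>0\}$ is an interval $(e^{z_1},e^{z_2})$, with $-\infty<z_1<z_2\le0$.

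By~\eqref{eq:mellin}, $g(e^y)$ has the sign of
\[
\Theta(y)=\int_\R e^{\ell(y+z)-\ell(y+z_1)}\mu(e^z)\diff z.
\]
We may differentiate under the integral, because $\ell'$ is bounded and $e^\ell$ decays exponentially at both ends. This gives $\Theta'(y)=-\int_\R J(y,z)\tilde\mu(z)\diff z$, where
\[
J(y,z)=e^{\ell(y+z)-\ell(y+z_1)}\Bigl|\int_{z_1}^zq(y+s)\diff s\Bigr|,\qquad\tilde\mu(z)=\sgn(z-z_1)\mu(e^z).
\]
The function $\tilde\mu$ is nonnegative for $z<z_2$, positive on $(z_1,z_2)$, and nonpositive for $z>z_2$. If $\nu=0$, it vanishes for $z>z_2=0$, so $\Theta'<0$.

In general, for $z\ne z_1$,
\[
\partial_y\ln J(y,z)=\ell'(y+z)-\ell'(y+z_1)+\frac{\int_{z_1}^zq'(y+s)\diff s}{\int_{z_1}^zq(y+s)\diff s}.
\]
By Lemma~\ref{le:lc}, the first term is strictly decreasing in $z$. The quotient is the $q$-weighted mean of the nonincreasing function $q'/q$ between $y+z_1$ and $y+z$, so it is nonincreasing in $z$. Therefore $J(y,z)/J(y,z_2)$ is strictly increasing in $y$ for $z<z_2$, and strictly decreasing for $z>z_2$. It follows that $\Theta'(y)/J(y,z_2)$ is strictly decreasing, which proves the lemma.
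\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pnr}]
The function $g$ does not depend on $n$ or on the correlations between inputs. For one synapse, define $b_c=\sup_{x>0}P_1/D_1$. By~\eqref{eq:PD}, $P_1>D_1$, so $b_c>1$. Proposition~\ref{pr:dom} gives $b_c\le1+\gamma/\lambda$. If $\nu>0$, the bounds $Q_1\le\lambda/c$ and $D_1\ge\lambda\nu/c$ give $b_c\le1+\gamma/\nu$. The sign of $g$ in (a) and (c) is now clear.

Let $1<b<b_c$. Then $g$ is positive somewhere. It is negative for large $x$, by the proof of Proposition~\ref{pr:bdd}(iii). If $\nu>0$, we also have $g(0)=f^0(\nu)<0$. Lemma~\ref{le:zeros} gives the sign pattern in (b), both for $\nu>0$ and for $\nu=0$.

If $\nu=0$, this pattern shows that $P_1/D_1>b$ near $0$ for every $b\in(1,b_c)$. So $b_c$ is the limit of $P_1/D_1$ at $0$. Since $\psi(s)\le s$ and $\psi(s)\sim s$ at $0$,
\[
b_c=1+\lim_{x\to0}\frac{\gamma Q_1}{\lambda Q_0}=1+\frac\gamma\lambda\,\frac{\int e^{-ct}u\diff t}{\int e^{-ct}\diff t}=1+\frac{\gamma}{\lambda(1+\lambda+\gamma)}.
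\]

We turn to the solutions. If $b\le1+\gamma/\lambda$, the rule is regular with $\sigma=1$, and Theorem~\ref{th:red}(a) applies to bounded solutions. For $b\le1$, a bounded solution would have $w_1$ increasing from $w_1(t_0)>0$ to a positive zero of $g$, and there is none. For $b>1$, solutions are bounded by Proposition~\ref{pr:bdd}. The limits in (b) and (c) then follow from the sign of $g$ and from $w_1(t_0)\ge\Delta$.

Finally, if $b>1+\gamma/\lambda$, Proposition~\ref{pr:dom} shows that all the $f_i$ are negative at every $w\neq0$. Each weight is nonincreasing, and the limit is an equilibrium, which must be $0$.
\end{proof}

\subsubsection{The exceptional scheme}

\begin{proof}[Proof of Proposition~\ref{pr:exc}]
By~\eqref{eq:P01}, \eqref{eq:D11} and~\eqref{eq:lin}, we have $f_i(w)=2F(w_i,w)$, where
\[
F(x,w)=1-\int e^{-t}U\Bigl[e^{-xu}+\frac{11}{10}\,h\exp\Bigl(-2\int_0^te^{-xu(s)}\diff s\Bigr)\Bigr]\diff t,
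\]
and $U$ and $h$ are symmetric functions of $w$. At a point $w=(x,\dots,x)$, the Jacobian matrix of $f/2$ is $\partial_xF$ times the identity, plus a matrix with equal entries. It has the eigenvalue $\partial_xF$ on the vectors with zero sum. Its remaining eigenvalue is the derivative of $x\mapsto F(x,(x,\dots,x))$.

Put $x=r/(2n)$, so that $r$ is the output rate. Then $h=r\int_0^1e^{-ru\theta/(2n)}\diff\theta$, which tends to $r$ as $n\to\infty$, while $\partial_rh\to1$. By dominated convergence, $F(x,(x,\dots,x))$ converges, with its derivative in $r$ and locally uniformly, to
\[
\frac r{r+1}-\frac{11}{10}\,\frac r{r+3}=\frac{r(19-r)}{10(r+1)(r+3)}.
\]
For large $n$ there is thus a zero $r_n\to19$, at which the derivative along the diagonal is negative. At this point $\partial_xF$ converges to
\[
\int e^{-20t}u\diff t-\frac{11}{10}\cdot38\int e^{-22t}(t-u)\diff t=\frac1{420}-\frac{19}{5060}<0.
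\]
All eigenvalues are therefore negative for large $n$.
\end{proof}

\end{document}
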